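# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF A CONJUGATE GRADIENT METHOD FOR NONLINEAR SYMMETRIC EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szyld and Xue proposed a Fletcher–Reeves conjugate gradient (CG) method that minimizes the Rayleigh functional $\rho$ of a nonlinear eigenproblem $T(\lambda)v=0$. We give a short, self-contained proof of their global convergence theorem. Let $T(\cdot)$ be real symmetric and continuously differentiable on an interval of definite type, with $x^TT'(\rho(x))x\neq0$ on the initial level set. Suppose that the steps satisfy the strong Wolfe conditions with $0<c_1<c_2<\frac12$, and that any normalization is by a positive factor. Then $\rho(x_k)$ tends to an eigenvalue, and the angle between $x_k$ and its eigenspace tends to zero. The proof uses no Zoutendijk condition and dispenses with the original Lipschitz hypothesis. It also covers interior limiting eigenvalues, for which the original argument is incomplete.

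**AMS subject classifications.** 65F15, 65K05, 15A18.

## 1. Introduction.

Symmetric eigenproblems $T(\lambda)v=0$ that depend nonlinearly on $\lambda$ occur in vibration analysis and in the study of delay equations. When their eigenvalues obey a min-max principle, the lowest one is the minimum of a Rayleigh functional $\rho$, and it can be sought by conjugate gradient (CG) methods. For linear symmetric definite pencils, the global convergence of such a method was proved by Yang [9]. For the nonlinear problem, Szyld and Xue [7, 8] introduced a Fletcher–Reeves method based on the scaled gradient $\|x\|\nabla\rho(x)$. Their main convergence result [7, Theorem 3.6] concerns a strong Wolfe line search with $c_2<\frac12$. Under regularity assumptions recalled in Section 3, it states that $\rho(x_k)$ tends to an eigenvalue $\lambda_\ell$ and that $\angle(x_k,\operatorname{null}T(\lambda_\ell))\to0$. All our comments on this work refer to the report [7].

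The proof in [7] adapts the classical analysis of Zoutendijk [10] and Al-Baali [1], which has also been carried over to manifolds [6]. It derives a Zoutendijk condition from a Lipschitz hypothesis, expands the recurrence for the search directions, and compares the result with the harmonic series. This shows that the scaled gradients tend to zero along a subsequence, and hence that $\lim\rho(x_k)$ is an eigenvalue.

To obtain convergence in angle of the whole sequence, the last paragraph of that proof argues that if $x$ stays away from $\operatorname{null}T(\lambda_\ell)$ in angle, then $\rho(x)$ stays away from $\lambda_\ell$. This holds for extreme eigenvalues but fails for interior ones. For example, if $T(\mu)=\mu I-\operatorname{diag}(-1,0,1)$, then $x=(1,0,1)^T$ has $\rho(x)=0=\lambda_2$ and is orthogonal to $\operatorname{null}T(0)$. The full statement therefore needs a further argument.

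In this paper, we obtain both conclusions from a single observation. Let $\lambda=\lim\rho(x_k)$, and let $w$ be an eigenvector of the *matrix* $T(\lambda)$ with $\rho(w)<\lambda$. If the late iterates moved well inside a circular cone around $w$, the search directions would keep them in that cone, and the recurrence for these directions rules this out. Hence the normalized iterates lose their components along all such $w$. The equation $x_k^TT(\rho(x_k))x_k=0$ then removes the other components outside $\operatorname{null}T(\lambda)$. This argument replaces the Lipschitz estimate, the Zoutendijk condition and the harmonic series. It makes no distinction between extreme and interior eigenvalues, or between simple and multiple ones.

Some ingredients are classical, and we prove them again where needed. The induction for the descent property is Al-Baali's [1]. Dividing the search direction by the squared gradient norm is a standard device for the Fletcher–Reeves method; see, e.g., [2, 3]. Following the components of the iterates along eigenvectors goes back at least to the analysis of the gradient method by Hestenes and Karush [4]. The cone argument of Lemma 3.3 is, to our knowledge, new.

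Section 2 fixes the setting, Section 3 proves the theorem, and Section 4 concludes. The routine computations are collected in the Appendix.

## 2. Problem description.

Let $J=(a,b)$ be a finite interval, and let $T(\cdot):J\to\mathbb R^{n\times n}$ be symmetric and continuously differentiable. All norms are Euclidean. We use the terminology of [7]; see [5] for background.

DEFINITION 2.1. *The* Rayleigh functional *is a continuous map $\rho:\mathbb R^n\setminus\{0\}\to J$ such that $\rho(x)$ is the only root $\mu\in J$ of $x^TT(\mu)x=0$.*

DEFINITION 2.2. *The interval $J$ has* positive (negative) type *if $(\mu-\rho(x))\,x^TT(\mu)x$ is positive (negative) whenever $x\ne0$ and $\mu\in J\setminus\{\rho(x)\}$. In either case it has* definite type.

DEFINITION 2.3. *A number $\lambda\in J$ is an* eigenvalue *of $T(\cdot)$ if $T(\lambda)$ is singular. It is written $\lambda_\ell$ if zero is the $\ell$-th largest eigenvalue of the matrix $T(\lambda)$.*

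As in [7], we assume that the Rayleigh functional exists and that $J$ has definite type. The min-max principle itself will not be needed. By uniqueness of the root, $\rho(cx)=\rho(x)$ for $c\neq0$. Given a starting vector $x_0\ne0$, the level set

$$S=\{u\in\mathbb R^n \mid \|u\|=1,\ \rho(u)\le\rho(x_0)\}$$

is compact. We assume that

$$u^TT'(\rho(u))u\neq0\qquad\text{for all }u\in S. \tag{2.1}$$

By compactness, this is equivalent to the hypothesis of [7, Theorem 3.6] that $\sup_{u\in S}|u^TT'(\rho(u))u|^{-1}$ is a finite number.

## 3. Global convergence of CG.

The assumptions of Section 2 hold throughout this section. We first record the formula for the gradient.

PROPOSITION 3.1. *If $u=x/\|x\|\in S$, then $\rho$ is continuously differentiable near $x$, and*

$$\|x\|\nabla\rho(x)=\nabla\rho(u)=-\frac{2\,T(\rho(u))u}{u^TT'(\rho(u))u}. \tag{3.1}$$

*In particular, $x^T\nabla\rho(x)=0$, and $\nabla\rho$ is uniformly continuous on $S$.*

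*Proof.* See the Appendix. □

### 3.1. CG with inexact line search.

The method is Algorithm 1 of [7], run with zero tolerance.

> **Algorithm 1.** Choose $x_0\neq0$ and $0<c_1<c_2<\frac12$. For $k=0,1,\ldots$:
>
> 1. Set $g_k=\|x_k\|\nabla\rho(x_k)$, and stop if $g_k=0$.
> 2. Set $p_0=-g_0$, or $p_k=-g_k+\dfrac{\|g_k\|^2}{\|g_{k-1}\|^2}\,p_{k-1}$ if $k\ge1$.
> 3. Set $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k>0$ satisfies (3.2) and (3.3) below.
> 4. If desired, normalize $x_{k+1}$, that is, multiply it by a positive number.

The strong Wolfe conditions of [7] read

$$\rho(x_{k+1})\le\rho(x_k)+c_1\frac{\alpha_k}{\|x_k\|}\,g_k^Tp_k, \tag{3.2}$$

$$|g_{k+1}^Tp_k|\le-c_2\,g_k^Tp_k. \tag{3.3}$$

As in [7], it is a hypothesis that the line search returns such steps.

*Remark.* The scaling invariance on which the method is built holds for positive factors. A negative factor in Step 4 reverses $g_{k+1}$. This is harmless if $p_k$ is reversed as well. Otherwise it gives a different recurrence, which we do not consider.

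If the algorithm stops, then $x_k$ is an eigenvector by (3.1). We therefore consider an infinite run, and write $u_k=x_k/\|x_k\|$ and $\rho_k=\rho(x_k)$. Condition (3.3) forces $g_k^Tp_k\le0$, so $\rho_k$ is nonincreasing by (3.2). Thus $u_k\in S$, and

$$\lambda=\lim_{k\to\infty}\rho_k$$

exists and lies in the compact set $\rho(S)\subset J$. In particular, $T(\rho_k)\to T(\lambda)$.

We make two reductions. First, replacing $T$ by $-T$ changes neither the iterates nor the null spaces, so we may take $J$ to have positive type. Then (2.1) and compactness give a constant $M$ with

$$0<u^TT'(\rho(u))u\le M\qquad(u\in S). \tag{3.4}$$

Second, multiplying $x_k$ and $\alpha_k$ by the same positive number changes none of $u_k$, $g_k$, $p_k$, $u_{k+1}$, nor the Wolfe conditions. We may therefore assume that Step 4 is never performed.

Now put $d_k=p_k/\|g_k\|^2$, $d_{-1}=0$ and $t_k=\alpha_k\|g_k\|^2>0$. The iteration becomes

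$$d_k=d_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad x_{k+1}=x_k+t_kd_k. \tag{3.5}$$

LEMMA 3.2. *The sequences in* (3.5) *have the following properties:*

(i) $\|d_k\|^2-\|d_{k-1}\|^2\le 3/\|g_k\|^2$;

(ii) $x_k^Td_k=\sum_{j<k}t_j\|d_j\|^2$, *and $\|x_k\|$ is nondecreasing;*

(iii) $\|d_k\|\to\infty$.

*Proof.* See the Appendix. □

The next lemma is the main step.

LEMMA 3.3. *If $T(\lambda)w=\mu w$ with $\mu>0$ and $\|w\|=1$, then $w^Tu_k\to0$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and define

$$K=\{z\in\mathbb R^n \mid w^Tz\ge\varepsilon\|z\|\},\qquad \varphi_\kappa(z)=w^Tz-\kappa\|z\|^2,\qquad \gamma=\frac{\mu\varepsilon}{3M}.$$

By the triangle inequality, $K$ is a convex cone. Choose $k_0$ such that $\|T(\rho_j)-T(\lambda)\|\le\mu\varepsilon/2$ and $\|d_j\|\ge\varepsilon/\gamma$ for all $j\ge k_0$.

If $j\ge k_0$ and $x_j\in K$, then $w^TT(\rho_j)u_j\ge\mu\varepsilon/2$. Hence $-w^Tg_j\ge3\gamma$ by (3.1) and (3.4), and so $w^T(d_j-d_{j-1})\ge3\gamma/\|g_j\|^2$. Comparing with Lemma 3.2(i), we obtain

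$$\varphi_\kappa(d_{j-1})\le\varphi_\kappa(d_j)\qquad\text{whenever } j\ge k_0,\quad x_j\in K,\quad 0\le\kappa\le\gamma. \tag{3.6}$$

Since $\varphi_\gamma(d_j)\to-\infty$ by Lemma 3.2(iii), infinitely many iterates lie outside $K$. Consequently, for every sufficiently large $k$ with $x_k\in K$, there are indices $k_0\le i<k\le r$ such that

$$x_i\notin K,\qquad x_{i+1},\ldots,x_r\in K,\qquad x_{r+1}\notin K.$$

Because $K$ is a convex cone and $x_{r+1}=x_r+t_rd_r$, we have $d_r\notin K$. Choose $m\in\{k,r\}$ with $\|d_m\|=\max(\|d_k\|,\|d_r\|)$. By (3.6) with $\kappa=0$,

$$w^Td_m\le w^Td_r<\varepsilon\|d_r\|\le\varepsilon\|d_m\|.$$

This says that $\varphi_\kappa(d_m)<0$ for $\kappa=\varepsilon/\|d_m\|\le\gamma$. Applying (3.6) with this $\kappa$ gives $w^Td_j<\kappa\|d_j\|^2$ for $i\le j\le m$. It follows from Lemma 3.2(ii) that

$$w^Tx_k=w^Tx_i+\sum_{j=i}^{k-1}t_j\,w^Td_j\le\varepsilon\|x_i\|+\kappa\,x_k^Td_k\le2\varepsilon\|x_k\|,$$

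where the last inequality uses $\|x_i\|\le\|x_k\|$ and $\|d_k\|\le\|d_m\|$.

If $x_k\notin K$, then $w^Tu_k<\varepsilon$ by definition. Thus $\limsup_k w^Tu_k\le2\varepsilon$. As $\varepsilon$ is arbitrary and the same argument applies to $-w$, the lemma follows. □

We can now prove [7, Theorem 3.6], without its Lipschitz hypothesis.

THEOREM 3.4. *Let $T(\cdot)$ be real symmetric and continuously differentiable on a finite interval $J$ of definite type, with Rayleigh functional $\rho:\mathbb R^n\setminus\{0\}\to J$. Let $x_0\ne0$, and assume* (2.1). *Suppose that* Algorithm 1 *is run with steps satisfying* (3.2)–(3.3), *where $0<c_1<c_2<\frac12$. Then either it stops at an eigenvector, or there is an eigenvalue $\lambda_\ell$ of $T(\cdot)$ such that*

$$\lim_{k\to\infty}\rho(x_k)=\lambda_\ell\qquad\text{and}\qquad\lim_{k\to\infty}\angle\big(x_k,\operatorname{null}T(\lambda_\ell)\big)=0.$$

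*Proof.* Consider an infinite run, with the reductions made above. Let $w_1,\ldots,w_n$ be orthonormal eigenvectors of the matrix $T(\lambda)$, with eigenvalues $\mu_1,\ldots,\mu_n$. Since $u_k^TT(\rho_k)u_k=0$,

$$\sum_{i=1}^n\mu_i\,(w_i^Tu_k)^2=u_k^T\big(T(\lambda)-T(\rho_k)\big)u_k\to0.$$

The terms with $\mu_i>0$ tend to zero by Lemma 3.3. The remaining terms are all nonpositive, so each of them tends to zero too. Therefore

$$\sum_{\mu_i\ne0}(w_i^Tu_k)^2\to0. \tag{3.7}$$

The same sum taken over all $i$ equals $1$, so some $\mu_i$ is zero. Hence $\lambda$ is an eigenvalue $\lambda_\ell$ of $T(\cdot)$, and the left-hand side of (3.7) is $\sin^2\angle(x_k,\operatorname{null}T(\lambda_\ell))$. □

### 3.2. CG with exact line search.

An exact step need not satisfy (3.2) for a prescribed $c_1$. The same proof nevertheless applies, provided that the steps are positive.

THEOREM 3.5. *Theorem 3.4 remains valid if* (3.2)–(3.3) *are replaced by the assumption that each $\alpha_k>0$ minimizes $\rho(x_k+\alpha p_k)$ over $\alpha\ge0$.*

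*Proof.* The Wolfe conditions were used only for the monotonicity of $\rho_k$, which is now clear, and for parts (i) and (iii) of Lemma 3.2. Exactness gives $g_k^Td_{k-1}=0$. By (3.5), we then have $g_k^Td_k=-1$ and $\|d_k\|^2-\|d_{k-1}\|^2=1/\|g_k\|^2$, which yields (i).

If (iii) fails, then $(u_k,d_k)\to(u,d)$ along a subsequence, with $\rho(u)=\lambda$ and $\nabla\rho(u)^Td=-1$. Choose $\tau>0$ with $\rho(u+\tau d)<\lambda$. For large $k$ in the subsequence, $\rho_{k+1}\le\rho(u_k+\tau d_k)<\lambda$, which is impossible. □

## 4. Conclusion.

We proved the global convergence theorem of Szyld and Xue from three elementary properties of the rescaled search directions and one convex cone. The argument gives convergence of the Rayleigh functional values and convergence in angle of the whole sequence at once, whatever the position and multiplicity of the limiting eigenvalue. It also shows that the Lipschitz hypothesis can be removed from the theorem.

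## Appendix

**1. Proof of Proposition 3.1.**

*Proof.* The function $(\mu,y)\mapsto y^TT(\mu)y$ is continuously differentiable, and its $\mu$-derivative at $(\rho(x),x)$ is nonzero by (2.1). The implicit function theorem gives a continuously differentiable root near $x$, which equals $\rho$ by uniqueness. Differentiating $x^TT(\rho(x))x=0$ gives

$$2T(\rho(x))x+\big(x^TT'(\rho(x))x\big)\nabla\rho(x)=0,$$

and (3.1) follows. The last two claims follow from (3.1), the definition of $\rho$, and the compactness of $S$. □

**2. Proof of Lemma 3.2.**

*Proof.* Let $s_k=-g_k^Td_k=1-g_k^Td_{k-1}$. Then $s_0=1$, and (3.3) reads $|s_{k+1}-1|\le c_2s_k$. By induction,

$$0<1-2c_2\le s_k\le2.$$

(i) Taking squared norms in $d_{k-1}=d_k+g_k/\|g_k\|^2$ gives

$$\|d_k\|^2-\|d_{k-1}\|^2=\frac{2s_k-1}{\|g_k\|^2}\le\frac{3}{\|g_k\|^2}.$$

(ii) Since $x_k^Tg_k=0$ for all $k$, we have $x_0^Td_0=0$ and

$$x_{k+1}^Td_{k+1}=x_{k+1}^Td_k=x_k^Td_k+t_k\|d_k\|^2.$$

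This proves the identity. In particular $x_k^Td_k\ge0$, so $\|x_k+t_kd_k\|\ge\|x_k\|$.

(iii) Put $\tau_k=t_k/\|x_k\|$, so that $u_{k+1}$ is the normalization of $u_k+\tau_kd_k$. By (3.2), $c_1(1-2c_2)\tau_k\le\rho_k-\rho_{k+1}$, and hence $\tau_k\to0$. Suppose that $d_k$ is bounded along a subsequence. Along it, $u_{k+1}-u_k\to0$, and so $g_{k+1}-g_k\to0$ by the uniform continuity of $\nabla\rho$ on $S$. But (3.3) gives

$$(g_{k+1}-g_k)^Td_k\ge(1-c_2)s_k\ge(1-c_2)(1-2c_2)>0$$

for all $k$, a contradiction. □
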